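# What the outline of the eigenvalue spectrum reveals about a directed complex network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a large, well-connected network with random weights occupy a region that can be calculated from the degree distribution. This work asks how much of the network can be recovered from the outline of that region alone. We consider Chung–Lu networks with zero-mean weights, in which the two weights on a link have correlation $\Gamma$. For $\Gamma=0$ the outline is a circle and retains a single number. For known $0<|\Gamma|<1$, we show that it determines the interaction strength and the entire distribution of relative degrees. Among such networks with finitely many degree classes, any arc of the outline suffices, and it determines $\Gamma$ as well. For $0<|\Gamma|<1$, we also show that the outline is exactly elliptical if and only if the reciprocal degrees are constant or follow a semi-circle law. These examples show that $\Gamma$ cannot be recovered in general. Finally, we prove that the eigenvalues of finite networks trace out the outline. This last result assumes bounded sign-symmetric weights, bounded degree ratios without outlying degrees, and a mean degree growing faster than every power of $\log N$.

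## I. INTRODUCTION

Since the work of May [1], the stability of large interacting systems has been studied through the boundary of the spectrum of a random matrix. For homogeneous interactions this boundary is an ellipse, whose eccentricity is set by the correlation $\Gamma$ between reciprocal couplings [2].

Baron [3] derived equations for the boundary when the interactions lie on a well-connected network with an arbitrary degree distribution. Two of his findings suggest that the boundary knows little about the degrees. For $\Gamma=0$ it is a circle whose radius involves only their variance (see also Ref. [4]). For $\Gamma\neq0$ it remains an ellipse to first order in that variance, because certain quartic terms cancel.

Other works treat more general ensembles. Poley, Galla and Baron [5] computed perturbative corrections to the elliptic law. Bousseyroux and Potters [6] derived boundary equations for a deterministic matrix multiplied by a rotationally invariant one. Erdős, Krüger and Renfrew [7] proved that the spectrum of a dense matrix with reciprocal correlations is confined by a Dyson equation. Han and Song [8] proved an elliptic law for doubly stochastic variance profiles, and characterised the radial eigenvalue densities attainable with independent entries. To our knowledge, it has not been asked whether the boundary determines the network.

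In this work we show that it does, for any known correlation $0<|\Gamma|<1$. No information about the eigenvalue density is needed. The loss of information found in Ref. [3] is therefore special to $\Gamma=0$. We also find every degree distribution with an exactly elliptical outline, which accounts for the cancellation mentioned above.

Section II defines the ensemble and its outline, and Section III gives the identity on which the results rest. Section IV contains the uniqueness theorems and Section V the classification of ellipses. Section VI connects these results to finite networks, and Section VII lists open questions. The longer proofs are in the Supplemental Material (SM).

## II. RANDOM MATRIX ENSEMBLE

### A. Network and weights

We use the ensemble of Ref. [3] with zero-mean weights. There are $N$ nodes with expected degrees $k_i$, whose mean is $p$. Distinct nodes are linked independently with probability $k_ik_j/(pN)\le1$. Each link carries an independent pair of real weights

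$$(a_{ij},a_{ji})=\frac{\sigma}{\sqrt p}(\xi,\xi'),\qquad \langle\xi\rangle=\langle\xi'\rangle=0,\quad\langle\xi^2\rangle=\langle\xi'^2\rangle=1,\quad\langle\xi\xi'\rangle=\Gamma. \tag{1}$$

All other entries of the matrix $a$ vanish. Throughout, $\sigma>0$ and $|\Gamma|<1$.

The *degree distribution* $\gamma$ is the limiting law of the relative degree $x=k/p$. It may be any probability measure on $(0,\infty)$ with mean one. Its variance $s^2$, the heterogeneity, may be infinite. We call the triple $(\Gamma,\sigma,\gamma)$ an *ensemble*.

Let $\nu$ be the law of $t=1/(\sigma x)$, and put

$$g(w)=\int\frac{\nu(dt)}{t-w}. \tag{2}$$

Since $\int\nu(dt)/t=\sigma$, knowing $g$ is equivalent to knowing both $\sigma$ and $\gamma$.

### B. The bulk region and its outline

Let $E$ be the set of $\omega\ne0$ for which some $w\notin\operatorname{supp}\nu$ satisfies

$$\omega^2w=\Gamma g(w),\qquad \kappa:=\frac1{|\omega|^2}\int\frac{\nu(dt)}{|t-w|^2}<1. \tag{3}$$

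The *bulk region* is $K=\mathbb C\setminus E$. Setting $\kappa=1$ gives the boundary equations (10) of Ref. [3], whose auxiliary quantity $A$ equals $g(w)/(\sigma\omega)$. Equation (3) is also the rank-one case of the conditions used in Ref. [7]. For $\Gamma=0$ and bounded $x$, it gives the disc $|\omega|^2\le\sigma^2(1+s^2)$.

The set $K$ is symmetric about both axes, so we work in the open first quadrant $Q$. For $\Gamma\ne0$, let $U$ be the component of $E\cap Q$ that contains $re^{i\pi/4}$ for all large $r$. It exists by Lemma 1 below. The *outline* is

$$\mathcal O=\partial U\cap Q .$$

Thus the outline consists only of outer boundary, and any holes in $K$ are ignored. It determines $U$, which is a component of $Q\setminus\mathcal O$.

Theorems 1–4 concern the sets just defined. Their relation to actual eigenvalues is proved, under further assumptions, in Section VI.

## III. THE PHASE OF THE RESOLVENT

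The function $\Phi(\omega)=g(w(\omega))$ is, up to the factor $\sigma\omega$, a degree-weighted average of the resolvent. Its phase has a simple form.

**Lemma 1.** *Let $0<|\Gamma|<1$.*

*(a) The set $E$ is open, and $w$ is unique and analytic on it. Moreover $\operatorname{Re}\Phi>0$ and*

$$\arg\Phi(\omega)=\arg\left(1-\Gamma\kappa\,\omega/\bar\omega\right). \tag{4}$$

*(b) Let $\omega_0\in\partial K$ lie off the axes. Then $w$ extends analytically to a neighbourhood of $\omega_0$, with $w(\omega_0)\notin\mathbb R$ and $\kappa(\omega_0)=1$.*

*(c) For large $r$ we have $re^{i\pi/4}\in E$, and $\Phi(re^{i\pi/4})\to\sigma$.*

The proof is in SM Section S2. The case $\kappa=1$ of Eq. (4) is implicit in the Supplemental Material of Ref. [3], where it is used to simplify the boundary equations. We read it instead as a boundary condition. When $\kappa=1$, the right-hand side makes no reference to the network.

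## IV. GENERAL RESULTS

### A. Recovering the degrees when the correlation is known

**Theorem 1.** *Two ensembles with the same correlation $0<|\Gamma|<1$ and the same outline have the same $\sigma$ and the same $\gamma$.*

*Proof.* By Lemma 1, $\arg\Phi$ is bounded and harmonic in $U$. At each boundary point other than $0$ and $\infty$, it has the limit

$$\arg\left(1-\Gamma\,\omega/\bar\omega\right). \tag{5}$$

On the outline this holds because $\kappa\to1$. On the axes, both (4) and (5) vanish whatever the value of $\kappa$.

By the extended maximum principle [9], a bounded harmonic function on a subdomain of $Q$ is determined by its limits at all but finitely many boundary points. Hence $\arg\Phi_1=\arg\Phi_2$, and $\Phi_1=c\Phi_2$ for a constant $c>0$.

Equation (3) now gives $w_1=cw_2$. Since $w_2$ is not constant, it follows that

$$g_1(cw)=c\,g_2(w) \tag{6}$$

on an open set, and therefore for all non-real $w$. As $w\to i\infty$ we have $wg_j(w)\to-1$, so $c=1$. Thus $g_1=g_2$. ∎

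The proof is constructive. One solves the Dirichlet problem with data (5), and obtains $\Psi=\Phi/\sigma$ from the harmonic conjugate and Lemma 1(c). Equation (3) then reads

$$\Psi=\int\frac{x\,\gamma(dx)}{1-\sigma^2xv},\qquad v=\frac{\Gamma\Psi}{\omega^2}. \tag{7}$$

Regarded as a function of $v$, this gives the law of $\sigma^2x$ under the measure $x\gamma(dx)$ by Stieltjes inversion. The first negative moment of that law is $\sigma^{-2}$. No moment of $\gamma$ beyond the first is needed, so scale-free distributions are included.

### B. What remains of the universal circular law

For $\Gamma=0$, the number $\sigma^2(1+s^2)$ fixes the outline. For $\Gamma\ne0$, it still measures the size of the outline.

**Theorem 2.** *Consider two ensembles with bounded relative degrees and the same $0<|\Gamma|<1$. Suppose that the second outline encloses the first, that is, $U_2\subset U_1$. Then*

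$$\sigma_1^2(1+s_1^2)\le\sigma_2^2(1+s_2^2),$$

*with equality only if the ensembles are identical.*

*Proof.* Write $\omega=re^{i\theta}$ and $v_j=-\operatorname{sgn}(\Gamma)\arg\Phi_j$. By Eq. (4), at a given point of $Q$ this is an increasing function of $\kappa_j$. On approaching $\mathcal O_2$ we have $\kappa_2\to1$, while $\kappa_1<1$. The maximum principle therefore gives $v_2\ge v_1$ in $U_2$.

Since the degrees are bounded, $g$ is analytic at zero. Hence $\log\Phi$ is, near infinity, a power series in $\omega^{-2}$ with real coefficients:

$$\log\Phi=\log\sigma+\Gamma\sigma^2(1+s^2)\,\omega^{-2}+\cdots .$$

Thus $v_2-v_1=\sum_{n\ge1}c_nr^{-2n}\sin2n\theta$, where $c_1=|\Gamma|\,[\sigma_2^2(1+s_2^2)-\sigma_1^2(1+s_1^2)]$.

The first non-zero term must be non-negative for $0<\theta<\pi/2$. This forces $n=1$ and $c_1>0$. If there is no non-zero term, then $\Phi_1/\Phi_2$ is constant and we conclude as in Eq. (6). ∎

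In particular, a heterogeneous outline of this kind neither encloses nor is enclosed by the ellipse with semi-axes $\sigma\sqrt{1+s^2}\,(1\pm\Gamma)$.

### C. Finitely many degree classes

Suppose now that $\gamma$ has finite support, as for the dichotomous networks of Ref. [3]. Then neither the whole outline nor the value of $\Gamma$ is needed.

**Theorem 3.** *Consider two ensembles with finitely supported degree distributions, and with $\Gamma_1\ne0$. If $\partial K_1$ and $\partial K_2$ share infinitely many points off the axes, then*

$$(\Gamma_1,\sigma_1,\gamma_1)=(\Gamma_2,\sigma_2,\gamma_2).$$

The number of classes need not be known. The shared points may lie on an arbitrarily short arc, including an arc that borders a hole. The proof, in SM Section S3, continues the arc to a complex algebraic curve and recovers $\Gamma$ from its asymptotic slopes.

## V. NETWORKS THAT OBEY AN EXACT ELLIPTIC LAW

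For $0<q<1$, let $\gamma_q$ be the distribution for which $1/x$ follows the semi-circle law with mean $1+q$ and variance $q$:

$$\gamma_q(dx)=\frac{(1-q)\sqrt{(x_+-x)(x-x_-)}}{2\pi q\,x^3}\,dx,\qquad x_\pm=(1\mp\sqrt q)^{-2}. \tag{8}$$

It has mean one and heterogeneity $s^2=q/(1-q)$, so every $0<s^2<\infty$ occurs. Let $\gamma_0$ be the point mass at one.

**Theorem 4.** *Let $0<|\Gamma|<1$. The outline is a quarter of an ellipse, centred at the origin and aligned with the axes, if and only if $\gamma=\gamma_q$ for some $0\le q<1$.*

*In that case $K$ is the filled ellipse with semi-axes $R(1\pm\tau)$, where $\tau\in(-1,1)$ and $R>0$ are given by*

$$\Gamma=\frac{\tau(1-q)}{1-q\tau^2},\qquad R^2=\frac{\sigma^2}{(1-q)(1-q\tau^2)}. \tag{9}$$

The proof is in SM Section S4. We note three consequences.

First, expanding Eq. (9) gives

$$R(1\pm\tau)=\sigma(1\pm\Gamma)\left[1+\tfrac12s^2(1\pm2\Gamma-\Gamma^2)\right]+O(s^4).$$

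This is the modified elliptic law, Eq. (30) of Ref. [3]. That expansion involves $\gamma$ only through $s^2$, so it can be evaluated on $\gamma_q$. This explains why its quartic terms cancel.

Second, the first-order outlier formula of Ref. [3] is an exact solution for these networks. For weights of mean $\mu/p$, Eq. (21) of that work becomes $1/\mu=\lambda[1-\sigma/\Phi(\lambda)]/(\Gamma\sigma^2)$. Put $\lambda=R(u+\tau/u)$ with $|u|>1$. By Eq. (S6) below, the equation reduces to $Ru=\mu(1+s^2)$. For $|\mu|(1+s^2)>R$, its solution is therefore

$$\lambda=(1+s^2)\left(\mu+\frac{\Gamma\sigma^2}{\mu}\right).$$

Third, fix an ellipse with $\tau\neq0$. As $q$ ranges over $[0,1)$, Eq. (9) supplies exactly one ensemble with this outline for each $\Gamma$ with $0<\Gamma/\tau\le1$. For example, the semi-axes $3/2$ and $1/2$ arise from both

$$(\Gamma,\sigma^2,s^2)=(1/2,\,1,\,0)\quad\text{and}\quad(2/7,\,7/16,\,1).$$

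So the equality of correlations cannot be dropped from Theorem 1, and finite support cannot be dropped from Theorem 3.

## VI. APPLICATION: EIGENVALUES OF FINITE NETWORKS

We now make the following assumptions.

1. The pair $(\xi,\xi')$ has a fixed bounded law, invariant under a simultaneous change of sign, and $0<|\Gamma|<1$.
2. The distribution $\gamma$ has compact support in $(0,\infty)$. The empirical law of $x_i=k_i/p$ converges to $\gamma$, and $\max_i\operatorname{dist}(x_i,\operatorname{supp}\gamma)\to0$.
3. For every $c$, we have $p/(\log N)^c\to\infty$.

**Theorem 5.** *Under these assumptions, fix $\epsilon>0$. With probability tending to one, every eigenvalue of $a$ lies within $\epsilon$ of $K$, and every off-axis point of $\partial K$ lies within $\epsilon$ of an eigenvalue.*

The proof is in SM Section S5.

**Corollary.** *Suppose that two sequences of networks satisfy assumptions 1–3, and that the Hausdorff distance between their sets of eigenvalues tends to zero in probability. If $\Gamma_1=\Gamma_2$, or if both degree distributions have finite support, then the two ensembles are identical.*

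*Proof.* Theorem 5 gives $\mathcal O_1\subset K_2$. The connected set $U_2$ therefore avoids $\mathcal O_1$, so $U_2\subset U_1$. By symmetry the outlines agree. They are infinite sets, because $K$ contains a neighbourhood of the origin (SM Section S2). Now apply Theorem 1 or Theorem 3. ∎

## VII. OUTLOOK

We have shown that a known correlation $0<|\Gamma|<1$ makes the whole degree distribution visible in the outline of the spectrum. The results are qualitative. They do not say how accurately $\gamma$ can be estimated at a given $N$, and we expect its fine features to be hard to resolve.

Two further questions remain. One is to find all outlines that are shared by ensembles with different correlations. The other is to extend Theorem 5 to unbounded relative degrees and to weights with non-zero mean.

---

# Supplemental Material

## S1. OVERVIEW

Section S2 proves Lemma 1. Sections S3, S4 and S5 prove Theorems 3, 4 and 5 respectively, and can be read independently of one another.

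## S2. THE SOLUTION OUTSIDE THE BULK REGION

**Part (a).** Two solutions $w,w'$ of the first of Eqs. (3) satisfy

$$w-w'=(w-w')\,\frac{\Gamma}{\omega^2}\int\frac{\nu(dt)}{(t-w)(t-w')}.$$

The factor multiplying $w-w'$ has modulus at most $|\Gamma|\sqrt{\kappa\kappa'}$. Hence there is at most one solution with $\kappa<1/|\Gamma|$. At such a solution $|\Gamma g'(w)/\omega^2|<1$, so the implicit function theorem applies. This proves openness, uniqueness and analyticity.

Put

$$\rho=\frac{\bar\omega}{\omega},\qquad h=\frac1{|\omega|^2}\int\frac{t\,\nu(dt)}{|t-w|^2}>0 .$$

Then $g(w)=|\omega|^2(h-\kappa\bar w)$, so that $w=\Gamma\rho(h-\kappa\bar w)$. Solving this equation together with its conjugate gives

$$w=\frac{\Gamma h(\rho-\Gamma\kappa)}{1-\Gamma^2\kappa^2},\qquad \Phi=\frac{|\omega|^2h\,(1-\Gamma\kappa/\rho)}{1-\Gamma^2\kappa^2}. \tag{S1}$$

The rest of (a) follows.

**Part (b).** On $E$, the Cauchy–Schwarz inequality gives $|w|\le|\Gamma|/|\omega|$. Hence $h$ is bounded below near $\omega_0$. Since $\operatorname{Im}\rho\ne0$ there, Eq. (S1) bounds $|\operatorname{Im}w|$ below as well.

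Along a suitable sequence in $E$ tending to $\omega_0$, the values of $w$ therefore converge to a non-real solution with $\kappa\le1$. Since $\omega_0\notin E$, we have $\kappa=1$. The implicit function theorem extends this solution to a neighbourhood. By uniqueness, the extension agrees with $w$ on $E$.

**Part (c).** For $\omega=re^{i\pi/4}$, the point $w_0=\Gamma\sigma/\omega^2$ is purely imaginary. On the disc $|w-w_0|\le|w_0|/2$, we have $|t-w|\ge(t+|w|)/2$ for all $t\ge0$.

Since $1/t$ is integrable, dominated convergence gives $g(w)\to\sigma$ and $|w|\int|t-w|^{-2}\nu(dt)\to0$, uniformly on this disc as $r\to\infty$. Rouché's theorem then provides a solution in the disc, with $\kappa\to0$ and $\Phi\to\sigma$. ∎

Suppose finally that $\gamma$ has compact support in $(0,\infty)$. The implicit function theorem at $\omega^{-2}=0$ shows that $K$ is bounded. Also $h\le\max\operatorname{supp}\nu$ on $E$, so $w$ is bounded there by Eq. (S1). It follows that $\kappa\ge c/|\omega|^2$ on $E$, and hence that $K$ contains a neighbourhood of the origin.

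## S3. RECOVERY FROM A SINGLE ARC

### A. The complexified boundary

As in the theory of the Schwarz function [10], we treat $\omega$ and $\bar\omega$ as separate variables. Let $\nu=\sum_j\nu_j\delta_{t_j}$ and $\Gamma\neq0$, and put

$$z(w)=\Gamma g(w)/w .$$

The poles of this rational function are $0$ and the $t_j$. It has a double zero at infinity, where $w^2z(w)\to-\Gamma$. Its finite zeros are simple, because the zeros of $g$ are real and $g'>0$ there.

By Lemma 1(b), each off-axis boundary point gives a solution $(\omega,\tilde\omega,w,\tilde w)=(\omega,\bar\omega,w,\bar w)$ of

$$\omega^2=z(w),\qquad\tilde\omega^2=z(\tilde w),\qquad\omega\tilde\omega=\sum_j\frac{\nu_j}{(t_j-w)(t_j-\tilde w)}. \tag{S2}$$

We use two consequences of these equations. Multiplying the third by $w-\tilde w$ gives $g(w)-g(\tilde w)$ on the right. With $\rho=\tilde\omega/\omega$, the first two equations turn this into

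$$F:=w\,(1/\rho-\Gamma)=\tilde w\,(\rho-\Gamma). \tag{S3}$$

Squaring the third equation instead gives

$$\Gamma^2=wg(w)\,\tilde wg(\tilde w)\Big[\sum_j\nu_j\psi_j(w)\psi_j(\tilde w)\Big]^2,\qquad\psi_j(w)=\frac1{(t_j-w)g(w)}. \tag{S4}$$

The right-hand side is continuous at the four points of $\{0,\infty\}^2$. It equals one at $(\infty,\infty)$ and zero at the other three. Thus Eq. (S4) is a non-trivial algebraic relation, and

$$(w,\tilde w)\notin\{0,\infty\}^2, \tag{S5}$$

even in the limit.

Now consider the two ensembles of Theorem 3, and suppose for the moment that $\Gamma_2\neq0$. Their common boundary points give infinitely many solutions $(\omega,\tilde\omega,w_1,\tilde w_1,w_2,\tilde w_2)$ of the two systems (S2).

The set of all such solutions has dimension at most one. Indeed, $(w_1,\tilde w_1)$ lies on the curve (S4) and leaves finitely many choices for the other coordinates. Hence some irreducible curve contains infinitely many of the common boundary points.

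Let $X$ be the compact Riemann surface of that curve. The six coordinates are non-constant meromorphic functions on $X$, and they satisfy Eqs. (S2)–(S5) for each ensemble.

### B. Zeros and poles of $F$

This subsection applies to either ensemble.

*The function $F$ is not constant.* It is non-zero at the boundary points, where $|\rho|=1$. If it were a constant $C$, then $\rho$ would be non-constant by Eq. (S3). We would obtain the identity of rational functions

$$z\Big(\frac{C}{\rho-\Gamma}\Big)=\rho^2\,z\Big(\frac{C\rho}{1-\Gamma\rho}\Big).$$

At $\rho=\Gamma$, the left-hand side has a double zero and the right-hand side has at most a simple one. This is impossible. Therefore $F$ has both zeros and poles on $X$.

*Zeros.* By Eq. (S3), a zero of $F$ requires $w=0$ or $\rho=1/\Gamma$. It also requires $\tilde w=0$ or $\rho=\Gamma$. In view of Eq. (S5), the only possibilities are

$$w=0,\quad\rho=\Gamma,$$

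and its mirror image under the exchange of variables with and without tildes. In either case $\omega=\tilde\omega=\infty$.

This already excludes $\Gamma_2=0$. In that case we construct $X$ from the first ensemble alone. Since $\partial K_2$ is a circle about the origin, $\omega\tilde\omega$ is constant on $X$. This fails at a zero of $F_1$.

*Poles.* The same reasoning shows that, up to the mirror image, a pole of $F$ has

$$\rho=0,\quad\tilde w=\infty,\quad w\ne0,\infty .$$

There Eq. (S3) gives $\rho\tilde w\to-w/\Gamma$, so that

$$\omega^2=\frac{\tilde w^2z(\tilde w)}{(\rho\tilde w)^2}=-\frac{\Gamma^3}{w^2}.$$

Comparison with $\omega^2=z(w)$ gives $wg(w)=-\Gamma^2$. But

$$\operatorname{Im}[wg(w)]=\operatorname{Im}w\sum_j\frac{\nu_jt_j}{|t_j-w|^2},$$

so $w$ is real. At such a pole, $\omega^2$ is therefore finite, real and non-zero, and its sign is opposite to that of $\Gamma$.

### C. Comparison of the two ensembles

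In each step below, the mirror case is treated identically.

Take a pole of $F_1$ with $\rho=0$. Since $\omega$ is finite there, $w_2\ne0$. By Eq. (S3), the point is also a pole of $F_2$. Hence the two functions have the same poles, and $\Gamma_1$ and $\Gamma_2$ have the same sign.

Next take a zero of $F_1$ with $\rho=\Gamma_1$. Here $\omega=\tilde\omega=\infty$, so $w_2$ and $\tilde w_2$ are poles of $z_2$. They are therefore non-negative real numbers, and by Eq. (S5) they are not both zero. For the second ensemble, Eq. (S3) reads

$$w_2(1-\Gamma_1\Gamma_2)=\tilde w_2\,\Gamma_1(\Gamma_1-\Gamma_2).$$

It follows that $\tilde w_2>0$ and $\Gamma_1(\Gamma_1-\Gamma_2)\ge0$, so $|\Gamma_1|\ge|\Gamma_2|$. Exchanging the ensembles gives $\Gamma_1=\Gamma_2$. The same equation then shows that $w_2=0$ at this point.

Since the correlations agree, we have

$$\frac{F_1}{F_2}=\frac{w_1}{w_2}=\frac{\tilde w_1}{\tilde w_2}=\frac{g_1(w_1)}{g_2(w_2)}.$$

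This ratio could vanish only at a zero of $F_1$ or at a pole of $F_2$. At the former, it equals $g_1(0)/g_2(0)=\sigma_1/\sigma_2$. At the latter, $w_1$ and $w_2$ are both finite and non-zero.

The ratio thus has no zeros on the compact surface $X$, so it is the constant $c=\sigma_1/\sigma_2$. This gives Eq. (6), and hence $g_1=g_2$. ∎

## S4. CLASSIFICATION OF ELLIPTICAL OUTLINES

### A. The distributions $\gamma_q$ give ellipses

Put $\beta=\sigma/g(w)$. For $\gamma=\gamma_q$, the standard formula for the Stieltjes transform of a semi-circle law gives

$$\sigma w=1+q-\beta-\frac q\beta,\qquad\int\frac{\nu(dt)}{|t-w|^2}=\frac{\sigma^2}{|\beta|^2-q}.$$

The first relation maps $\{|\beta|^2>q\}$ bijectively onto the complement of the support. The second follows from the first by taking imaginary parts. At $w=0$ we have $\beta=1$, which confirms the mean and variance stated after Eq. (8).

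Equations (3) become

$$(1-\beta)(\beta-q)=\frac{\Gamma\sigma^2}{\omega^2},\qquad|\beta|^2-q>\frac{\sigma^2}{|\omega|^2}.$$

Define $\tau$ and $R$ by Eq. (9), so that $\Gamma\sigma^2=R^2\tau(1-q)^2$. Direct substitution shows that the quadratic equation is solved by

$$\omega=R\Big(u+\frac\tau u\Big),\qquad\beta=\frac{u^2+q\tau}{u^2+\tau}. \tag{S6}$$

The two preimages $u$ and $\tau/u$ of $\omega$ give its two roots.

After multiplication by $|u^2+\tau|^2/(1-q)$, the inequality reads $|u|^4-q\tau^2>(1-q\tau^2)|u|^2$, that is,

$$(|u|^2-1)(|u|^2+q\tau^2)>0 .$$

Thus $E$ is the image of $|u|>1$, which is the exterior of the stated ellipse.

### B. There are no other examples

Suppose that the outline is a quarter ellipse. Write its semi-axes as $R(1\pm\tau)$ with $|\tau|<1$, and set

$$\omega=R\Big(u+\frac\tau u\Big),\qquad\tau'=\frac{\tau-\Gamma}{1-\Gamma\tau}\in(-1,1).$$

On $|u|=1$ we have

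$$1-\Gamma\frac\omega{\bar\omega}=(1-\Gamma\tau)\frac{1+\tau'u^2}{1+\tau u^2}.$$

This has the same argument as $(1+\tau u^{-2})/(1+\tau'u^{-2})$, whose logarithm is bounded and analytic in $|u|>1$. Uniqueness for the Dirichlet problem (5), together with Lemma 1(c), therefore gives

$$\beta=\frac\sigma\Phi=\frac{u^2+\tau'}{u^2+\tau}.$$

It follows that $(1-\beta)(\tau\beta-\tau')=R^2(\tau-\tau')^2/\omega^2$. Note that $\tau-\tau'=\Gamma(1-\tau^2)/(1-\Gamma\tau)$ is non-zero and has the sign of $\Gamma$. Using $w=\Gamma\sigma/(\beta\omega^2)$, we obtain

$$w=C\Big[\tau+\tau'-\frac{\tau\sigma}{g(w)}-\frac{\tau'g(w)}\sigma\Big],\qquad C=\frac{\Gamma\sigma}{R^2(\tau-\tau')^2}.$$

This holds on an open set, and hence for all non-real $w$.

Multiplying by $g(w)$ and letting $w\to i\infty$ gives $C\tau\sigma=1$. Thus $\tau$ has the sign of $\Gamma$, and $q:=\tau'/\tau<1$. The identity becomes

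$$\sigma w=1+q-\beta-q/\beta .$$

Its imaginary part gives $\int|t-w|^{-2}\nu(dt)=\sigma^2/(|\beta|^2-q)$. By the Cauchy–Schwarz inequality, this integral is at least $\sigma^2/|\beta|^2$. Hence $q\ge0$.

So $g$ satisfies the quadratic equation of subsection A, and the condition $wg(w)\to-1$ selects the same root. Therefore $\gamma=\gamma_q$. ∎

## S5. EIGENVALUES OF THE FINITE NETWORK

We express $\det(\omega-a)$ through a non-backtracking matrix weighted by cavity Green functions, following Refs. [11,12]. We then count walks in the manner of Refs. [13,14].

Bordenave and Zhu [15] used Gaussian fluctuations of long traces to bound a spectral radius from below. Subsection C uses the same principle locally, to place an eigenvalue near a prescribed boundary point.

Put $y_i=\sigma x_i$. A subscript $N$ refers to Eq. (3) with $\nu$ replaced by the empirical law of the $1/y_i$. On $E_N$, define

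$$G_i=\frac1{\omega(1-y_iw_N)},\qquad\phi_i=y_iG_i,\qquad m=\frac1N\sum_i\phi_i .$$

Then $1/G_i=\omega-\Gamma y_im$ and $\kappa_N=N^{-1}\sum_i|\phi_i|^2$, and so $|m|\le1$. Set

$$\eta=(\log N)^{-13},\qquad L=\lceil(\log N)^{15}\rceil,\qquad\delta=p^{-1/4}.$$

For a large constant $M$, let

$$D=\{\omega\in E_N:\ \kappa_N<1-\eta,\ \max_i|G_i|<M,\ |\omega|<N^2\}.$$

Let $D^-$ consist of the points at distance more than $1/N$ from the complement of $D$. All estimates below are uniform on $D$. We use $p\le CN$, which follows from the bound on the link probabilities.

### A. Reduction to a non-backtracking matrix

By sign symmetry, we may write $a_{ij}=\varsigma_{ij}a^0_{ij}$. Here $a^0$ has the law of $a$, and the $\varsigma_{ij}=\varsigma_{ji}$ are independent uniform signs. Order the nodes by increasing $y_i$.

Let $\mathcal A$ be the event that, for all $i$ and $n$, both $\sum_{l\le n}a_{il}a_{li}$ and $\sum_{l\le n}|a_{il}a_{li}|$ lie within $p^{-1/3}$ of their means. This event depends only on $a^0$. The summands and their total variance are $O(1/p)$, so Bernstein's inequality gives

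$$\mathbb P(\mathcal A^c)\le4N^2e^{-cp^{1/3}}.$$

On $D$ we have $|G_i-G_j|\le M^2|y_i-y_j|$. The sequences $G_l$ and $y_l|G_l|^2$ therefore have bounded variation. Summation by parts shows that, on $\mathcal A$,

$$\sum_la_{il}a_{li}G_l=\Gamma y_im+O(p^{-1/3}),\qquad\sum_l|a_{il}a_{li}|\,y_l|G_l|^2\le y_i\kappa_N+O(p^{-1/3}). \tag{S7}$$

On this event we solve the cavity equations

$$1/G_{i\to j}=\omega-\sum_{l\ne j}a_{il}a_{li}G_{l\to i}\qquad(i\ne j).$$

Write $1/G_{i\to j}=1/G_i-\Delta_{ij}$. This gives a fixed-point problem for $\Delta$, which we consider in the norm $\max|\Delta_{ij}|/y_i$.

By Eq. (S7), the map sends zero to a point of norm $O(p^{-1/3})=o(\eta\delta)$. On the ball of radius $\delta$, its Lipschitz constant is at most $\kappa_N+O(\delta)\le1-\eta/2$. Iteration therefore converges uniformly to a solution with

$$G_{i\to j}=G_i\,[1+O(\delta)].$$

This solution is analytic in $\omega$ and does not depend on the signs.

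Put $b_{ij}=a_{ij}G_{j\to i}$. Let $B$ be the matrix indexed by ordered pairs of distinct nodes, with entries $B_{(i,j),(j,l)}=b_{jl}$ for $l\ne i$ and zero otherwise. The weighted Ihara–Bass formula [11] states that

$$\det(I-B)=\det H\,\prod_{i<j}(1-b_{ij}b_{ji}),$$

where

$$H_{ij}=\frac{-b_{ij}}{1-b_{ij}b_{ji}}\quad(i\neq j),\qquad H_{ii}=1+\sum_j\frac{b_{ij}b_{ji}}{1-b_{ij}b_{ji}}.$$

Define $1/\hat G_i=\omega-\sum_la_{il}a_{li}G_{l\to i}$, which equals $1/G_i+O(\delta)$ and is non-zero. The cavity equations give

$$1-b_{ij}b_{ji}=G_{i\to j}/\hat G_i=G_{j\to i}/\hat G_j .$$

Hence $H=(\omega-a)\operatorname{diag}(\hat G_i)$, and

$$\det(\omega-a)=\mathcal Z(\omega)\det(I-B), \tag{S8}$$

where $\mathcal Z$ has no zeros in $D$ and does not depend on the signs.

### B. Counting walks and confining the eigenvalues

We consider families of a fixed number of walks, each of length at most $2L$. They are of two kinds:

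- (I) closed walks that are cyclically non-backtracking;
- (II) two non-backtracking walks with a common start and a common end.

A walk is weighted by the product of its $b_{ij}$, evaluated at some point of $D$ and possibly conjugated. Averaging over the signs removes every family in which some edge is traversed an odd number of times.

Consider a surviving family with total length $n$, with $v$ vertices and with $e$ edges. Put $d=n-2v$. Let $d_u$ be the degree of a vertex $u$, and let $2n_u$ be the number of traversals of edges at $u$. Then

$$n_u\ge d_u,\qquad\sum_u(n_u-2)=d .$$

Moreover $d_u\ge2$, except possibly at the two endpoints in case (II). Thus $e\ge v$ and $d\ge0$ in case (I), while $e\ge v-1$ and $d\ge-2$ in case (II). We call a family, taken up to relabelling of vertices, a *shape*.

*Weight of a shape.* Replacing each $|G_{j\to i}|$ by $|G_j|$ costs a factor of at most two in total. An edge $\{i,j\}$ traversed $k\ge2$ times contributes, in expectation, at most $(y_iy_j/N)(C/\sqrt p)^{k-2}$.

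By the Cauchy–Schwarz inequality and $\kappa_N<1-\eta$, summing over the label of $u$ then gives at most $(1-\eta)C^{n_u-2}N^{1-d_u/2}$. The endpoints in case (II) cost a further constant. Since $p\le CN$, the expected absolute weight on $\mathcal A$ of all families of one shape is at most

$$C(1-\eta)^v(C/\sqrt p)^d\ \ \text{in case (I)},\qquad CN(1-\eta)^v(C/\sqrt p)^{d+2}\ \ \text{in case (II)}. \tag{S9}$$

*Number of shapes.* Mark the vertices at which walks start or end, and those with $n_u\ge3$. The marked vertices receive at most $C(d+3)$ visits in total. Every unmarked vertex has $n_u=d_u=2$.

Cut the walks at all visits to marked vertices. Each piece is either a single edge or a passage through a chain of unmarked vertices. Each chain is traversed by exactly two pieces.

A shape is therefore determined by the lengths of the walks, the cutting times, the partition of those times into vertices, and the pairing of pieces with their relative orientations. There are at most $L^{C(d+3)}$ shapes with a given $d$.

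By assumption 3 and Eq. (S9), families of kind (I) with $d\ge1$ have total weight $o(1)$. Those with $d=0$ have total absolute weight at most $L^C$.

Families of kind (II) bound the Hilbert–Schmidt norm of $B^\ell$. There is an extra factor $N$ for the first node in the row index, and we obtain

$$\big\langle1_{\mathcal A}\|B^\ell\|_{\rm HS}^2\big\rangle\le N^3(1-\eta)^\ell\le N^3e^{-(\log N)^2},\qquad L\le\ell<2L .$$

The squared norm is subharmonic in $\omega$. We integrate over $D$ and apply Markov's inequality and the sub-mean-value property. With probability tending to one, this gives $\|B^\ell\|_{\rm HS}\le N^{-2}$ throughout $D^-$ for all these $\ell$.

Submultiplicativity then gives $\|B^\ell\|_{\rm HS}\le N^{-2\lfloor\ell/L\rfloor}$ for every $\ell\ge L$. In particular, the spectral radius of $B$ is below one, so by Eq. (S8) the matrix $a$ has no eigenvalue in $D^-$. Since $|\operatorname{tr}B^\ell|\le N\|B^\ell\|_{\rm HS}$, we also have, uniformly on $D^-$,

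$$\log|\det(I-B)|=-\operatorname{Re}\sum_{\ell\le L}\frac{\operatorname{tr}B^\ell}\ell+o(1). \tag{S10}$$

The set $\{\operatorname{dist}(\omega,K)\ge\epsilon/2\}\cup\{\infty\}$ is compact. On it, $w$ stays away from $\operatorname{supp}\nu$ and $\kappa$ stays away from one. Assumption 2 gives $g_N\to g$ locally uniformly off the support. By Rouché's theorem, $w_N\to w$ and $\kappa_N\to\kappa$ uniformly on this set, and the $G_i$ are bounded there.

All eigenvalues of $a$ are $O(N)$. For large $M$, any eigenvalue at distance at least $\epsilon$ from $K$ would therefore lie in $D^-$. This proves the first assertion of Theorem 5.

### C. Eigenvalues reach the boundary

Since $K$ is bounded, it suffices to find an eigenvalue within $\epsilon$ of one fixed off-axis point $\omega_0\in\partial K$.

*A transversal segment.* Near $\omega_0$ we have $\kappa=\int|f_t|^2\nu(dt)$, where $f_t=1/(\omega t-\omega w)$ is analytic in $\omega$. Its Laplacian is $4\int|f_t'|^2\nu(dt)$.

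This is strictly positive. Indeed, $\omega w=\Gamma\int f_t\,\nu(dt)$. If almost all $f_t'$ vanished at a point, then $(\omega w)'$ would vanish too, giving $f_t'=-tf_t^2\ne0$.

Hence $\kappa$ is uniformly convex in some direction near $\omega_0$. Take the line in that direction through a point of $E$ sufficiently close to $\omega_0$. On this line, $\kappa$ crosses the value one with non-zero slope, as close to $\omega_0$ as we wish.

Rouché's theorem gives $w_N\to w$ near $\omega_0$, and hence $\kappa_N\to\kappa$ together with its derivatives. We obtain points $\omega_N$ with $|\omega_N-\omega_0|<\epsilon/2$, a unit complex number $\zeta$ and a constant $0<\alpha_0<\epsilon/4$ such that

$$c\alpha\le1-\kappa_N(\omega_N+\alpha\zeta)\le C\alpha,\qquad0\le\alpha\le\alpha_0 .$$

Put $\alpha_1=(\log N)^{-12}$ and $\alpha_2=(\log N)^{-6}$. For large $M$, the point $\omega(\alpha)=\omega_N+\alpha\zeta$ lies in $D^-$ for all $\alpha\in I=[\alpha_1,\alpha_0]$.

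*Fluctuations along the segment.* Construct $a'$ from the same $a^0$ with new independent signs, and let $B'$ be the corresponding matrix. At $\omega=\omega(\alpha)$, define

$$V(\alpha)=\log\left|\frac{\det(\omega-a')}{\det(\omega-a)}\right|,\qquad W(\alpha)=1_{\mathcal A}\operatorname{Re}\sum_{\ell\le L}\frac{\operatorname{tr}B^\ell-\operatorname{tr}B'^\ell}\ell .$$

The factor $\mathcal Z$ cancels in $V$. By Eq. (S10), with probability tending to one, $V=W+o(1)$ uniformly on $I$.

Any fixed joint moment of $W$ is a sum over families of kind (I). Up to $o(1)$, only those with $d=0$ contribute. They consist of disjoint cycles, each traversed twice.

A walk that goes twice around one cycle has the same weight for $a$ and $a'$, so it does not appear in $W$. The walks are therefore paired, with one pair on each cycle. On a cycle of length $\ell$, the second walk has $\ell$ possible starting points. Each edge contributes $y_iy_j/N$ if the two orientations agree, and $\Gamma y_iy_j/N$ if they are opposite.

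We now replace $G_{j\to i}$ by $G_j$, remove $1_{\mathcal A}$, and allow labels to coincide. The errors are at most $L^C\delta$, $(CN)^{CL}\mathbb P(\mathcal A^c)$ and $L^C/N$ respectively. All three tend to zero.

Thus the moments of $W$ agree, up to $o(1)$, with those of a centred Gaussian process $Y$ with covariance

$$\langle Y(\alpha)Y(\alpha')\rangle=2\sum_{\ell=3}^L\frac{1+\Gamma^\ell}{\ell N^\ell}\sum_{i_1,\dots,i_\ell}\operatorname{Re}\Big[\prod_k\phi_{i_k}(\alpha)\Big]\operatorname{Re}\Big[\prod_k\phi_{i_k}(\alpha')\Big].$$

With $\chi=N^{-1}\sum_i\phi_i^2$, its variance is

$$\langle Y(\alpha)^2\rangle=\sum_{\ell=3}^L\frac{1+\Gamma^\ell}\ell\big(\kappa_N^\ell+\operatorname{Re}\chi^\ell\big).$$

Here $|\chi|\le1$, and

$$1-\operatorname{Re}\chi\ge\frac2N\sum_i(\operatorname{Im}\phi_i)^2\ge2(\operatorname{Im}m)^2 .$$

By Eq. (S1), $\operatorname{Im}m=-h_N\operatorname{Im}\omega/(1-\Gamma\kappa_N)$, which stays away from zero. Summation by parts shows that the terms involving $\chi$ have a bounded sum. Since $L\alpha_1\to\infty$, we find

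$$\langle Y(\alpha)^2\rangle=\log(1/\alpha)+O(1),\qquad\alpha\in I .$$

By the triangle inequality, the standard deviation of $Y(\alpha_1)-Y(\alpha_2)$ is at least $c\sqrt{\log\log N}$. By the method of moments, $W(\alpha_1)-W(\alpha_2)$ divided by this standard deviation converges to a standard Gaussian. Therefore

$$|W(\alpha_1)-W(\alpha_2)|\to\infty\ \text{ in probability},\qquad\Big\langle\int_I|W|\,d\alpha\Big\rangle=O(1). \tag{S11}$$

*An eigenvalue must be nearby.* Let $\mathcal N$ be the event that $a$ has no eigenvalue within $\epsilon$ of $\omega_0$, and define $\mathcal N'$ likewise for $a'$. On $\mathcal N\cap\mathcal N'$, all eigenvalues of both matrices lie at distance at least $2\alpha_0$ from $\omega_N$.

Expand each logarithm in $V$ to order $J=\lceil3\log N\rceil$ in $\alpha$. This gives a real polynomial $P$ of degree at most $J$, with $|V-P|\le CN2^{-J}=o(1)$ on $I$.

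On an interval of length bounded below, the Markov and Nikolskii inequalities [16] state that

$$\sup|P'|\le CJ^2\sup|P|,\qquad\sup|P|\le CJ^2\int|P| .$$

Hence, on $\mathcal N\cap\mathcal N'$ and outside an event of vanishing probability,

$$|W(\alpha_1)-W(\alpha_2)|\le CJ^4\alpha_2\Big(1+\int_I|W|\,d\alpha\Big)+o(1).$$

Since $J^4\alpha_2\to0$, Eq. (S11) forces $\mathbb P(\mathcal N\cap\mathcal N')\to0$.

The two events are conditionally independent given $a^0$, with equal conditional probabilities. Therefore

$$\mathbb P(\mathcal N)^2\le\big\langle\mathbb P(\mathcal N\mid a^0)^2\big\rangle=\mathbb P(\mathcal N\cap\mathcal N')\to0 .$$

This proves the second assertion of Theorem 5. ∎
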